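# Data-Driven Interpolation between the Median and the Mean: Sharp Limits on the Gain for Odd Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Maanan, Dermoune and El Ghini (2025) join the sample median to the sample mean by adding a quadratic term of weight $h$ to the absolute loss. They leave open the choice of $h$ from the data. This paper determines the largest factor by which such a choice can reduce the mean squared error of the best fixed $h$. We consider an odd number $n$ of i.i.d. observations with finite variance, whose mean and median coincide at a point of positive, continuous density.

At a given sample size there are three regimes. Without further assumptions, the largest gain is $(5/4)^n$ up to powers of $n$. Over symmetric distributions it is exactly $n$. Over symmetric unimodal distributions it is at most $4$, and it converges to $18\pi/(7\pi-3\sqrt3)\approx3.367$.

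For a fixed distribution, the limiting gain is below $\pi/(\pi-2)\approx2.752$, and this constant is sharp. In the exponential rate of a one-sided error of given size, there is no gain. The lower bounds on risk hold for every estimator lying between the median and the mean. The matching examples use translation-invariant choices of $h$.

## 1 Introduction

Whether to estimate a centre by the sample mean, the sample median or a compromise between them is a question that goes back to Laplace (see Stigler, 1973). The answer depends on the error distribution, so it is natural to let the sample decide.

Let $Y_i=\theta+X_i$ for $1\le i\le n$, where the errors are i.i.d. with distribution function $F$, mean zero and median zero. Throughout, $n=2k+1\ge3$ is odd, and limits in $n$ are taken along odd integers.

**Interpolation between the median and the mean.** Maanan et al. (2025) study the estimators
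$$
\hat q(z,h)=\arg\min_q\frac1n\sum_{i=1}^n\Big\{|q-Y_i|+z(q-Y_i)+\frac h2(q-Y_i)^2\Big\}.
$$
In our model, the choice $z=0$ targets $\theta$ for every $h$. We write $T_h=\hat q(0,h)$ and $T_\infty=\bar Y$, so that $T_0$ is the sample median. Those authors obtain the asymptotic variance for fixed $h$, discuss its minimisation, and propose data-driven selection of $h$ as future work. We ask how much that step can add.

**The gain from selection.** A *selector* is any random variable $\hat h$ with values in $[0,\infty]$. It is *invariant* if it is a function of the sample that is unchanged by translations. The risk of $T_{\hat h}$ is then free of $\theta$. For a distribution $F$ and a class $\mathcal C$, define
$$
\Gamma_n(F)=\frac{\inf_{h\in[0,\infty]}\mathbb E(T_h-\theta)^2}{\inf_{\hat h\text{ invariant}}\mathbb E(T_{\hat h}-\theta)^2},
\qquad
\Gamma_n(\mathcal C)=\sup_{F\in\mathcal C}\Gamma_n(F).
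$$
The numerator is the usual oracle risk. In both infima the choice may be tailored to $F$ and $n$.

**Contributions.** Under the assumptions of Section 2.1, we prove the following.

1. The largest gain is $(5/4)^n$, up to powers of $n$.
2. For symmetric errors it is exactly $n$.
3. For symmetric unimodal errors, no selector does better than halving the error of the median, under any nondecreasing convex loss. The largest gain converges to $18\pi/(7\pi-3\sqrt3)$.
4. For fixed $F$, the sharp bound on the limiting gain is $\pi/(\pi-2)$.
5. For a fixed one-sided error threshold, a fixed $h$ attains the best large-deviation rate among all selectors.

Section 2 describes the estimators and related work. Section 3 states the finite-sample results, and Section 4 treats a fixed distribution. Section 5 concludes. All proofs are in the appendices.

## 2 A Family of Data-Driven Interpolated Estimators

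### 2.1 Regularity Assumptions

Let $\mathcal M$ be the class of error distributions satisfying:

- **(A1)** $F$ is continuous, $F(0)=1/2$, and $X_1$ has mean zero and finite variance $\sigma^2$;
- **(A2)** $F$ has a continuous, positive density $f$ near zero.

Let $\mathcal S\subset\mathcal M$ consist of the symmetric distributions. Let $\mathcal U\subset\mathcal S$ consist of those with a density that is nonincreasing on $(0,\infty)$.

### 2.2 Geometry of the Interpolation Path

Write $\hat F$ for the empirical distribution function of the $Y_i$. Part (a) below is the interpolation property noted by Maanan et al. (2025).

**Lemma 1.**

(a) The set $\{T_h:0\le h\le\infty\}$ is the closed interval between $T_0$ and $\bar Y$. An interior point $t$ is reached at $h=(2\hat F(t)-1)/(\bar Y-t)$.

(b) We have $|T_h-\bar Y|\le1/h$. If $h|\bar Y-T_0|\le1/n$, then $T_h=T_0$.

(c) For finite $h$, $T_h>t$ if and only if $2\hat F(t)-1+h(t-\bar Y)<0$.

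Put $d(a,b)=\min(|a|,|b|)\mathbf 1\{ab>0\}$. By part (a), every selector satisfies
$$
|T_{\hat h}-\theta|\ge D:=d(T_0-\theta,\bar Y-\theta).\tag{1}
$$
Our lower bounds on risk use only the fact that $T_{\hat h}$ lies in this interval. They therefore cover all random convex combinations of the median and the mean, even with weights that depend on $\theta$.

### 2.3 Implementable Selectors via Projection

A *pilot* is a continuous, translation-equivariant function $\tilde\theta$ of the sample. Its projection onto the path is
$$
\hat\theta=\operatorname{median}(T_0,\bar Y,\tilde\theta).\tag{2}
$$
By Lemma 1(a), $\hat\theta=T_{\hat h}$ for an explicit invariant selector.

Rare large outliers can prevent every fixed $h$ from improving on the median, whereas a selector can detect them. The next lemma uses this to turn a gain over the median into a gain over the oracle.

**Lemma 2.** Fix $n$ and $b>0$. Let $F_j=(1-1/j)G_j+(1/j)H_j$ belong to a class $\mathcal C\subset\mathcal M$. Suppose that:

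- $G_j$ is supported in $[-b,b]$ and converges weakly to $G$;
- $H_j$ is supported in $[-M_j,M_j]$, with $M_j^2/j^{k+1}\to0$;
- the variance of $F_j$ tends to infinity.

Then, for every pilot with $\mathbb E_G(\hat\theta-\theta)^2>0$,
$$
\Gamma_n(\mathcal C)\ge\frac{\mathbb E_G(T_0-\theta)^2}{\mathbb E_G(\hat\theta-\theta)^2}.
$$

We also need the joint limit of the median and the mean, which is due to Laplace (Stigler, 1973), together with convergence of moments. Let $(A,B)$ be centred Gaussian with
$$
\mathbb EA^2=\frac1{4f(0)^2},\qquad \mathbb EB^2=\sigma^2,\qquad \mathbb EAB=\frac{\mathbb E|X_1|}{2f(0)}.
$$
Put $v^*=\min_{0\le\lambda\le1}\mathbb E(\lambda A+(1-\lambda)B)^2$. With $\lambda=2f(0)/(2f(0)+h)$, this is the minimum over $h\in[0,\infty]$ of the variance in Theorem 1 of Maanan et al. (2025).

**Lemma 3.** For $F\in\mathcal M$ and $r\in\{1,2\}$,
$$
n\inf_h\mathbb E(T_h-\theta)^2\to v^*,\qquad
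n^{r/2}\mathbb E|T_0-\theta|^r\to\mathbb E|A|^r,\qquad
n\,\mathbb ED^2\to\mathbb E\,d(A,B)^2.
$$
If $\tilde\theta-\theta=o_p(n^{-1/2})$, then also $n^{r/2}\mathbb E|\hat\theta-\theta|^r\to\mathbb E\,d(A,B)^r$.

**Connection to related work.** Lai, Robbins and Yu (1983) choose between the mean and the median from the data, and Chan and He (1994) estimate a weight for combining them. Lavancier and Rochet (2016) give a general averaging procedure that asymptotically matches the best fixed weights. These works aim to reach an oracle, while we determine how far it can be exceeded. Maanan et al. (2026) extend the interpolated family to other penalties and to regression. Their limit theorem for quadratic interpolation again keeps $h$ fixed.

The closest inequalities concern the single choice $\hat h=\infty$. Yang (1982) showed that the variance of the median of an odd sample is at most the population variance; see also Papadatos (1995). For symmetric unimodal errors, the asymptotic efficiency of the median relative to the mean is at least $1/3$, a bound found by Hodges and Lehmann (1956) for the corresponding tests. For symmetric errors, Theorem 2 extends Yang's inequality to all selectors with no loss in the constant. Theorem 3 gives the sharp replacement for $1/3$, uniformly over selectors and distributions.

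The proofs use the correlation inequality of Harris (1960), the convolution inequality of Rogozin (1987), and the classical tilting method for large deviations (see Chernoff, 1952).

## 3 Finite-Sample Bounds

### 3.1 Errors with Equal Mean and Median

**Theorem 1 (Exponential gain).** For i.i.d. errors with any distribution, every odd $n\ge3$ and every selector,
$$
\mathbb E(T_{\hat h}-\theta)^2\ge\frac{(4/5)^n}{20n^3}\,\mathbb E(T_0-\theta)^2.
$$
Moreover,
$$
\frac{(5/4)^n}{6n^2}\le\Gamma_n(\mathcal M)\le20n^3(5/4)^n.
$$

**Remark.** In the extremal example, the population mean equals the median only because of very rare positive outliers. In most samples the sample mean lies well below $\theta$, and the path passes through or very near $\theta$.

### 3.2 Symmetric Errors

**Theorem 2 (Exact linear gain).** Let $n\ge3$ be odd, and let the errors be independent and symmetric about zero, not necessarily identically distributed. Every selector satisfies
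$$
\mathbb E(T_{\hat h}-\theta)^2\ge\frac1n\,\mathbb E(T_0-\theta)^2.
$$
Moreover, $\Gamma_n(\mathcal S)=n$.

**Remark.** The factor $n$ is approached by a simple rule: use the mean when the sample range is below a threshold, and the median otherwise.

### 3.3 Symmetric Unimodal Errors

**Theorem 3 (Bounded gain).**

(a) For $F\in\mathcal U$, every odd $n\ge3$, every selector and every nondecreasing convex $\ell:[0,\infty)\to[0,\infty)$,
$$
\mathbb E\,\ell\big(|T_{\hat h}-\theta|\big)\ge\mathbb E\,\ell\big(\tfrac12|T_0-\theta|\big).
$$
No constant larger than $1/2$ works for all odd $n$. In particular, $\Gamma_n(\mathcal U)\le4$.

(b) Let
$$
c_*=\frac7{18}-\frac1{2\sqrt3\,\pi}\approx0.297.
$$
Uniformly over $F\in\mathcal U$ and over selectors,
$$
\mathbb E(T_{\hat h}-\theta)^2\ge(c_*-o(1))\,\mathbb E(T_0-\theta)^2.
$$
Moreover, $\Gamma_n(\mathcal U)\to1/c_*=18\pi/(7\pi-3\sqrt3)$.

**Remark.** Part (b) allows $F$ to vary with $n$, so neither endpoint of the path need be approximately Gaussian. The constant is approached by uniform errors with rare outliers, with the midrange as pilot.

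## 4 Asymptotic Bounds for a Fixed Distribution

### 4.1 Mean Squared Error

**Theorem 4 (Limiting gain).** For every $F\in\mathcal M$,
$$
\limsup_n\Gamma_n(F)\le\frac{v^*}{\mathbb E\,d(A,B)^2}<\frac\pi{\pi-2}.
$$
The constant is sharp, since $\sup_{F\in\mathcal S}\liminf_n\Gamma_n(F)=\pi/(\pi-2)$.

**Remark.** For standard Laplace errors, formula (E.1) gives $\mathbb E\,d(A,B)^2=1-1/\pi\approx0.68$. The value $0.67$ reported in Section 7.2 of Maanan et al. (2025) is therefore out of reach for every selector. Their own variance formula gives $1+h^2/(1+h)^2$ in this case, so $v^*=1$.

### 4.2 Large Deviations

**Theorem 5 (No gain in the exponent).** Let the errors be i.i.d. with any distribution, and fix $t>0$ with $P(X_1>t)>0$. Put
$$
\rho=\inf_{a,b\ge0}\mathbb E\exp\big\{a(2\cdot\mathbf 1\{X_1>t\}-1)+b(X_1-t)\big\}.
$$
There is a fixed $h_t\in[0,\infty]$ such that $P(T_{h_t}-\theta>t)\le\rho^n$ for every odd $n$. Every sequence of selectors satisfies
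$$
\liminf_nP(T_{\hat h}-\theta>t)^{1/n}\ge\rho.
$$

This theorem uses the particular form of the interpolated loss. Its scores are, up to scale, exactly the nonnegative combinations of the scores of the median and the mean.

### 4.3 Summary of Main Findings

| Setting (odd $n$) | Largest gain over the best fixed $h$ |
|---|---|
| Equal mean and median | $(5/4)^n$, up to powers of $n$ |
| Symmetric errors | exactly $n$ |
| Symmetric unimodal errors | at most $4$, with limit $\approx3.367$ |
| Fixed distribution, $n\to\infty$ | supremum $\approx2.752$ |
| Exponent at a fixed one-sided threshold | none |

## 5 Conclusion

A data-driven interpolation parameter can outperform every fixed one, and the possible gain depends strongly on the shape of the errors. Symmetry reduces it from exponential to linear in the sample size, and unimodality makes it bounded.

These values are suprema, so they promise no gain at a particular distribution. The finite-sample examples depend on $n$, and their selectors use information about the shape of the errors. Even sample sizes, paths with $z\ne0$, and the exact value of $\Gamma_n(\mathcal U)$ at finite $n$ are not treated here.

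## Appendix A. Proofs of Lemmas 1–3

### Preliminaries

In all proofs we take $\theta=0$ and write $S=\sum_iX_i$. We denote by $[x]_a^b$ the point of $[a,b]$ nearest to $x$, and by $U(a,b)$ the uniform law. The variables $N,N'$ are independent standard Gaussians. When $T_0\ge0$, we have $D=[S/n]_0^{T_0}$.

Since $h=0$ is a fixed choice, (1) gives
$$
\Gamma_n(F)\le\mathbb ET_0^2/\mathbb ED^2.\tag{A.1}
$$

*Harris's inequality* states that two events which are both increasing, or both decreasing, in independent real variables are nonnegatively correlated.

*Rogozin's inequality* concerns independent variables $\xi_i$ with densities bounded by $1/b_i$. It states that the density of $\sum\xi_i$ is bounded by the density at zero of $\sum b_iU_i$, where the $U_i$ are independent $U(-\frac12,\frac12)$. Adding one more summand with law $U(-y,y)$ gives
$$
\sup_xP\Big(\Big|\sum\xi_i-x\Big|\le y\Big)\le P\Big(\Big|\sum b_iU_i\Big|\le y\Big).\tag{A.2}
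$$

### Proof of Lemma 1

Up to a constant, the criterion is $n^{-1}\sum|q-Y_i|+\frac h2(q-\bar Y)^2$. It is convex and has a unique minimiser, including at $h=0$ because $n$ is odd. Its right derivative is $2\hat F(q)-1+h(q-\bar Y)$, which proves (c).

Both terms increase as $q$ moves away from the interval between $T_0$ and $\bar Y$, so the minimiser lies in that interval. At an interior point $t$, the numbers $2\hat F(t)-1$ and $\bar Y-t$ have the same nonzero sign. The stated $h$ is therefore positive and makes zero a subgradient at $t$. This proves (a).

All subgradients of the first term lie in $[-1,1]$, and its subdifferential at $T_0$ contains $[-1/n,1/n]$. This proves (b). $\square$

### Proof of Lemma 2

Call a sample *clean* if all its observations come from $G_j$. This event has probability tending to one.

If $h\le1/(2bn)$, then $T_h=T_0$ on clean samples by Lemma 1(b). If $h>1/(2bn)$, the same lemma gives
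$$
(\mathbb E_{F_j}T_h^2)^{1/2}\ge(\mathbb E_{F_j}\bar Y^2)^{1/2}-2bn\to\infty.
$$
Since $T_0$ is continuous in the sample, it follows that $\liminf_j\inf_h\mathbb E_{F_j}T_h^2\ge\mathbb E_GT_0^2$.

Now select $\hat\theta$ when the sample range is at most $2b$, and $T_0$ otherwise. This selector is invariant, and it always satisfies $|T_{\hat h}-T_0|\le2b$. The contribution of clean samples to its risk tends to $\mathbb E_G\hat\theta^2$.

We have $|T_0|\le b$ unless at least $k+1$ observations come from $H_j$. The remaining samples therefore contribute at most
$$
\frac nj(3b)^2+\frac{2^n}{j^{k+1}}(M_j+3b)^2\to0.\qquad\square
$$

### Proof of Lemma 3

Put $A_n=\sqrt n(1-2\hat F(0))/(2f(0))$ and $B_n=\sqrt n\,\bar Y$. By the central limit theorem, $(A_n,B_n)$ converges in law to $(A,B)$. For fixed $x$, (A2) and Chebyshev's inequality give
$$
\sqrt n\big(2\hat F(x/\sqrt n)-1\big)=2f(0)(x-A_n)+o_p(1).
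$$
Let $h_n$ be deterministic, and put $\lambda_n=2f(0)/(2f(0)+h_n)$. By Lemma 1(c),
$$
\{\sqrt nT_{h_n}>x\}=\{\lambda_nA_n+(1-\lambda_n)B_n+o_p(1)>x\}.
$$
Hence $\sqrt n(T_0,\bar Y)$ converges in law to $(A,B)$. Also, $\sqrt nT_{h_n}$ converges in law to $\lambda A+(1-\lambda)B$ whenever $\lambda_n\to\lambda$.

The variables $B_n^2$ are uniformly integrable, because $\mathbb EB_n^2=\mathbb EB^2$. For the median, Hoeffding's inequality and (A2) give, for some $c>0$,
$$
P(|T_0|>x)\le2e^{-cn\min(x^2,1)}.
$$
The event $|T_0|>x$ requires $k+1$ observations with $|X_i|>x$, so its probability is also at most $(2\sigma/x)^{n+1}$. Using the first bound for $x\le4\sigma$ and the second beyond shows that $\sup_{n\ge5}n^2\mathbb ET_0^4<\infty$.

Every point of the path has square at most $T_0^2+\bar Y^2$, so the required moments converge. The limit of the infimum follows by taking subsequences along which $\lambda_n$ converges. Finally, $\big||\hat\theta|-D\big|\le|\tilde\theta|$, which gives the last assertion. $\square$

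## Appendix B. Proof of Theorem 1: Exponential Gain

### A Tail Inequality

We show that, for every $x>0$,
$$
P(nD>x)\ge\frac{(4/5)^n}{20n}\,P(|T_0|>x).\tag{B.1}
$$
Put $u=P(X_1>x)$ and $v=P(X_1<-x)$. By reflection we may assume $u\ge v$. Let $\omega(p)=P(\mathrm{Bin}(n,p)\ge k+1)$. Then
$$
P(|T_0|>x)=\omega(u)+\omega(v)\le2\omega(u).
$$

*Case $v\le1/5$.* If $T_0>x$ and all $X_i\ge-x$, then $S>(k+1)x-kx=x$, and so $nD>x$. Both events are increasing. Harris's inequality gives $P(nD>x)\ge\omega(u)(4/5)^n$, which implies (B.1).

*Case $v>1/5$.* Conditioning on the sign of $X_2+\dots+X_n$ shows that $P(|S|>x)\ge\min(u,v)>1/5$. By Harris's inequality,
$$
P(nD>x)\ge\omega(u)P(S>x)+\omega(v)P(S<-x)\ge\tfrac15\,\omega(1/5).
$$
Since $\binom nk\ge2^n/(2n)$, we have $\omega(1/5)\ge\binom nk4^k/5^n\ge(4/5)^n/(4n)$. This again gives (B.1).

Integrating (B.1) against $2x\,dx$ proves the risk bound. By (A.1), it also proves the upper bound on $\Gamma_n(\mathcal M)$.

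### The Extremal Example

Since $\Gamma_n\ge1$, we may assume $n\ge5$. Let $G$ put masses $1/2$, $3/10$ and $1/5$ at the points $1$, $0$ and $-n$. Then $\mathbb E_GT_0^2\ge P(T_0=1)=1/2$.

Take $\tilde\theta=\max_iY_i-1$. Suppose that the sample contains both $1$ and $-n$, and that $T_0\ne-n$. Then $\tilde\theta=0$ and $\bar Y<0\le T_0$, so $\hat\theta=0$.

The three exceptional events have probabilities $2^{-n}$, $(4/5)^n$ and $\omega(1/5)$. Markov's inequality applied to $4^{\mathrm{Bin}(n,1/5)}$ gives $\omega(1/5)\le(8/5)^n/2^n=(4/5)^n$. As $|\hat\theta|\le n$,
$$
0<\mathbb E_G\hat\theta^2\le3n^2(4/5)^n.
$$

In Lemma 2, take $b=n+1$ and, for $j\ge3$,
$$
G_j=G*U(-2/j,-1/j),\qquad
H_j=\tfrac12U(-1,1)+\tfrac14U(-2,-1)+\tfrac14U(M_j-1,M_j).
$$
Choose $M_j$ so that $F_j$ has mean zero. The mean of $G$ is $1/2-n/5<0$, so $M_j$ is of exact order $j$. Hence the variance of $F_j$ diverges, while $M_j^2/j^{k+1}\to0$ because $k\ge2$.

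Also $F_j(0)=1/2$, and the density of $F_j$ is constant and positive near zero. Thus $F_j\in\mathcal M$, and Lemma 2 gives the lower bound. $\square$

## Appendix C. Proof of Theorem 2: Exact Linear Gain

### Representation by Random Signs

Condition on the absolute values of the errors, and order them as $a_1\le\dots\le a_n$. The errors are then $\varepsilon_ia_i$, with independent fair signs $\varepsilon_i$. It suffices to prove the conditional inequality
$$
\mathbb E(nD)^2\ge n\,\mathbb ET_0^2.\tag{C.1}
$$

Reveal the signs in the order $\varepsilon_n,\varepsilon_{n-1},\dots$. Let $J$ be the index at which one of the two signs first appears for the $(k+1)$-th time. Then $T_0=\varepsilon_Ja_J$. As in Banach's matchbox problem,
$$
p_j:=P(J=j)=\binom{n-j}k2^{-(n-j)},\qquad1\le j\le k+1.
$$

Condition on $J=j$ and, by symmetry, on $\varepsilon_j=1$. The $n-j$ indices above $j$ carry $k+1-j$ minus signs, in uniformly random positions. We can generate this arrangement as follows. Choose $k+1-j$ disjoint pairs uniformly at random, give each pair opposite signs by a fair coin, and give plus signs to the remaining $j-1$ indices.

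Each of these $j-1$ indices contributes at least $a_j$ to $S$. Therefore
$$
S\ge ja_j+Z_1+Z_2,\qquad Z_1=\sum_{i<j}\varepsilon_ia_i,
$$
where the contribution $Z_2$ of the pairs is symmetric and independent of $Z_1$.

### A Truncated Second Moment

We claim that
$$
\mathbb E[(nD)^2\mid J=j]\ge j^2a_j^2+\sum_{i<j}a_i^2.\tag{C.2}
$$
This is trivial if $a_j=0$, so scale to $a_j=1$. Put $\nu=\mathbb EZ_1^2\le j-1$, and note that $|Z_1|\le j-1$.

If $j=k+1$, then $Z_2=0$ and $j+Z_1\in[1,n]$. Hence $nD\ge j+Z_1$, and (C.2) follows.

If $j\le k$, then $2j\le n$, so
$$
nD\ge[j+Z_1+Z_2]_0^{2j}=j+[Z_1+Z_2]_{-j}^j.
$$
By symmetry, the right side has second moment $j^2+\mathbb E\min\{(Z_1+Z_2)^2,j^2\}$. It remains to show that
$$
\mathbb E\min\{(z+Z_1)^2,j^2\}\ge\nu\qquad\text{for every real }z.\tag{C.3}
$$

We may assume $j\ge2$. If $|z|\le1$, there is no truncation, and the left side is $z^2+\nu$. If $|z|\ge2j-1$, the left side is $j^2$.

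In the remaining case, $2|z|/j\in[2/j,\,2\pi-2/j]$, so $\cos(2z/j)\le\cos(2/j)$. Since $0\le\cos x\le e^{-x^2/2}$ on $[0,1]$,
$$
\mathbb E\cos\frac{2(z+Z_1)}j=\cos\frac{2z}j\prod_{i<j}\cos\frac{2a_i}j\le e^{-2(\nu+1)/j^2}.
$$
Now $\min(y^2,j^2)\ge j^2\sin^2(y/j)=\frac{j^2}2(1-\cos(2y/j))$. The left side of (C.3) is therefore at least
$$
\frac{j^2}2\Big(1-e^{-2(\nu+1)/j^2}\Big)\ge\nu+1-\frac{(\nu+1)^2}{j^2}\ge\nu.
$$
This proves (C.2).

### Summation over the Stopping Index

By (C.2), inequality (C.1) follows from
$$
\sum_jp_j\Big((j^2-n)a_j^2+\sum_{i<j}a_i^2\Big)\ge0.
$$
The nondecreasing sequence $(a_i^2)$ is a nonnegative combination of the sequences $\mathbf 1\{i\ge l\}$. So it suffices to show that
$$
\sum_{j\ge l}p_j(j^2+j-n-l)\ge0,\qquad1\le l\le k+1.\tag{C.4}
$$

Put $w_j=(n+1-j)p_j$ and $w_{k+2}=0$. The formula for $p_j$ gives $w_{j+1}=(n+1-2j)p_j$. Consequently
$$
w_j-w_{j+1}=jp_j,\qquad(j-1)w_j-jw_{j+1}=(j^2+j-n-1)p_j.
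$$
Both identities telescope. The left side of (C.4) thus equals
$$
(l-1)\Big(w_l-\sum_{j\ge l}p_j\Big)=(l-1)\sum_{j\ge l}(j-1)p_j\ge0.
$$
This proves (C.1). The risk bound and $\Gamma_n(\mathcal S)\le n$ follow from (1) and (A.1).

### The Extremal Example

Let $G$ be uniform on $\{-1,1\}$, and take $\tilde\theta=\bar Y$. Then $\mathbb E_GT_0^2=1$ and $\mathbb E_G\hat\theta^2=1/n$. Apply Lemma 2 with
$$
b=2,\qquad G_j=G*U(-1/j,1/j),\qquad H_j=U(-j^{3/4},j^{3/4}).
$$
The mixtures belong to $\mathcal S$, their variances are of order $j^{1/2}$, and $M_j^2/j^{k+1}\le j^{-1/2}$. Hence $\Gamma_n(\mathcal S)\ge n$. $\square$

## Appendix D. Proof of Theorem 3: Bounded Gain

### Conditioning on the Median

Write $\bar F=1-F$, and condition on $T_0=t>0$. The other observations form two independent samples of size $k$, drawn from $F$ restricted to $(t,\infty)$ and to $(-\infty,t)$. Pairing them gives
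$$
S=(k+1)t+\sum_{i=1}^kV_i,\qquad V_i=X_i^++X_i^--t,
$$
with i.i.d. $V_i$. For $x\ge0$, put
$$
\Delta(x)=F(t)\bar F(t)\big[P(V_1>x)-P(V_1<-x)\big].
$$
Conditioning on one member of the pair and using symmetry,
$$
\Delta(x)=\int_{-\infty}^tf(u)\bar F\big(t+(x-u)_+\big)\,du-\int_0^\infty f(t+y)\bar F(x+y)\,dy.
$$

For $x\ge t$, this gives
$$
\Delta(x)=\int_0^\infty[f(t-y)-f(t+y)]\bar F(x+y)\,dy\ge0.
$$
For $0\le x<t$, split the first integral at $u=x$ and integrate the second by parts. Using $\bar F(t)^2=2\int_0^\infty f(t+y)\bar F(t+y)\,dy$, we obtain
$$
\Delta(x)=\int_0^\infty[f(x-y)+f(x+y)-2f(t+y)]\bar F(t+y)\,dy\ge0.
$$
Both signs follow from unimodality.

Thus $V_1$ is stochastically larger than $-V_1$, and hence than the equal mixture of the two, which is symmetric. It follows that $S/n$ is stochastically larger than $t/2+Z$ for some symmetric $Z$. Therefore
$$
\mathbb E[D\mid T_0=t]\ge\mathbb E[t/2+Z]_0^t=t/2.\tag{D.1}
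$$
Negative $t$ is handled by reflection. Conditional Jensen's inequality and (1) prove the inequality in part (a). Its sharpness is shown at the end of this appendix.

### Reduction of Part (b)

Let $Q(w)=F^{-1}((1+w)/2)$ for $|w|<1$. This function is odd, strictly increasing, and convex on $[0,1)$. Write $Q'$ for its right derivative, and represent $X_i=Q(W_i)$ with $W_i\sim U(-1,1)$. Then $|T_0|=Q(W)$, where $W$ has density
$$
p(w)\propto(1-w^2)^k,\qquad0<w<1.
$$
For $t=Q(w)>0$, define
$$
K(w)=\mathbb E\big[\min\{(2\bar Y-t)^2/t^2,1\}\mid T_0=t\big].
$$
Expand $D^2=t^2/4+t(D-t/2)+(D-t/2)^2$ and use (D.1). This gives
$$
\mathbb ED^2\ge\frac14\int_0^1Q^2(1+K)\,p\,dw.\tag{D.2}
$$

Put $\kappa(r)=\mathbb E\min\{N^2/(3r^2),1\}$, which is nonincreasing in $r>0$. Polar coordinates give
$$
\kappa_*:=\mathbb E\min\{N'^2,N^2/3\}
=\frac4\pi\Big(\int_0^{\pi/6}\sin^2u\,du+\frac13\int_0^{\pi/3}\sin^2u\,du\Big)
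=\frac59-\frac2{\sqrt3\,\pi}.
$$
Thus $\kappa_*<0.19$ and $c_*=(1+\kappa_*)/4$. By (D.2), it suffices to show that the average of $K$ under the weight $Q^2p$ is at least $\kappa_*-o(1)$, uniformly in $F$.

Fix $L\ge1$ and set $w_0=L/\sqrt n$. Below, $o(1)$ depends only on $n$ and $L$.

### The Central Range

Let $s=Q'(w_0)$, and condition on $T_0=t=Q(w)$ with $0<w\le w_0$. Each of the other $2k$ variables $W_i$ lies in $[-w_0,w_0]$ with probability at most $2w_0$. By Markov's inequality, at least $n'=\lfloor n-n^{3/4}\rfloor$ of them lie outside this interval with probability $1-o(1)$.

Condition on which variables lie outside, and on the values of all variables except $n'$ of these. The remaining $n'$ errors are independent, with densities bounded by $1/(s(1-w_0))$. By (A.2) and the central limit theorem for uniform variables,
$$
P\big(|2\bar Y-t|\le yt\mid T_0=t\big)\le P\Big(\frac{s|N|}{\sqrt{3n}}\le yt\Big)+o(1),
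$$
uniformly in $y>0$. Integrating against $2y\,dy$ on $(0,1)$ gives
$$
K(w)\ge\kappa\big(\sqrt n\,Q(w)/s\big)-o(1).\tag{D.3}
$$

Now substitute $y=Q(w)/s$, and let $w=\phi(y)$ be the inverse map on $(0,y_0)$, where $y_0=Q(w_0)/s\le w_0$. By convexity of $Q$, the derivative $\phi'$ is nonincreasing and at least one, and $\phi(y)\ge y$. The weight $Q^2p\,dw$ on $(0,w_0)$ becomes $s^2y^2p(y)r(y)\,dy$, where
$$
r(y)=\phi'(y)\,\frac{p(\phi(y))}{p(y)}\,\mathbf 1\{y<y_0\}.
$$
Since $\log p$ is decreasing and concave, $r$ is nonincreasing on $(0,1)$.

Two nonincreasing functions have nonnegative covariance under any probability measure. Applying this to $r(y)$ and $\kappa(\sqrt ny)$ under the weight $y^2p(y)$ gives
$$
\frac{\int_0^{w_0}Q^2\kappa(\sqrt nQ/s)\,p\,dw}{\int_0^{w_0}Q^2p\,dw}
\ge\frac{\mathbb E[W^2\kappa(\sqrt nW)]}{\mathbb EW^2}.
$$
The right side does not depend on $F$. It tends to $\kappa_*$, because $\sqrt nW$ converges in law to $|N'|$ and $n\mathbb EW^2=n/(n+2)\to1$. By (D.3), the average of $K$ over the central range is at least $\kappa_*-o(1)$.

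### The Outer Range

For $w>w_0$, put $\eta=1/(5\sqrt n)$ and $w^-=w-\eta(1-w)$. Then $w^-\ge L/(2\sqrt n)$. Call $w$ *steep* if $Q(w)>2Q(w^-)$.

At a steep point, with $t=Q(w)$, convexity gives $(1-w)Q'(w)\ge t/(2\eta)$. Given $T_0=t$, the $k$ upper observations therefore have densities bounded by $2\eta/t$. By (A.2),
$$
P\big(|2\bar Y-t|\le t\mid T_0=t\big)
\le P\Big(\Big|\sum_{i=1}^kU_i\Big|\le\frac{\sqrt n}5\Big)
\to P\Big(|N|\le\frac{\sqrt{24}}5\Big)<0.7.
$$
So for all sufficiently large $n$, $K(w)\ge0.3>\kappa_*$ at every steep point.

The other points carry little weight. Since $1-w^-=(1+\eta)(1-w)$ and $k\ge n/3$, concavity of $\log p$ gives
$$
\log\frac{p(w^-)}{p(w)}\ge(w-w^-)\frac{2kw^-}{1-(w^-)^2}\ge\frac{\eta kw^-}{1+\eta}\ge\frac L{60}.
$$
At a point that is not steep, it follows that
$$
Q(w)^2p(w)\le4e^{-L/60}Q(w^-)^2p(w^-).
$$
As $dw^-/dw\ge1$, these points carry at most a fraction $4e^{-L/60}$ of the total weight.

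Combining the two ranges, the average of $K$ is at least $(\kappa_*-o(1))(1-4e^{-L/60})$. Let $n\to\infty$ and then $L\to\infty$. By (D.2) and (A.1), this proves the risk bound in (b), and also $\limsup_n\Gamma_n(\mathcal U)\le1/c_*$.

### The Extremal Example

Let $G=U(-1,1)$, and let the pilot be the midrange, which is $O_p(1/n)$. In Lemma 3 we may take $A=N'$ and $B=N'/2+N/\sqrt{12}$. Given $A$, the variable $d(A,B)$ has the law of
$$
\tfrac12\Big(|A|+\big[N/\sqrt3\big]_{-|A|}^{|A|}\Big).
$$
Hence $\mathbb E\,d(A,B)=\frac12\mathbb E|A|$ and $\mathbb E\,d(A,B)^2=(1+\kappa_*)/4=c_*$.

The first identity shows that the constant $1/2$ in (a) is sharp for $\ell(x)=x$. For the second, apply Lemma 2 with $G_j=G$ and $H_j=U(-j^{3/4},j^{3/4})$. These mixtures belong to $\mathcal U$, so
$$
\Gamma_n(\mathcal U)\ge\frac{\mathbb E_GT_0^2}{\mathbb E_G\hat\theta^2}\to\frac1{c_*}.\qquad\square
$$

## Appendix E. Proof of Theorem 4: Limiting Gain

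### A Gaussian Triangle

The first inequality follows from (1) and Lemma 3.

The correlation of $A$ and $B$ is $\mathbb E|X_1|/\sigma\in(0,1)$. So $0,A,B$ form a nondegenerate triangle in $L^2$ with an acute angle at $0$. Its angles $\alpha$ at $A$ and $\beta$ at $B$ satisfy $\alpha+\beta>\pi/2$.

Almost surely,
$$
d(A,B)^2=A^2\mathbf 1\{A(A-B)<0\}+B^2\mathbf 1\{B(B-A)<0\}.
$$
In polar coordinates, $A=\|A\|R\sin u$ and $A-B=\|A-B\|R\sin(u-\alpha)$, where $u$ is uniform and independent of $R$, and $\mathbb ER^2=2$. The first event is $u\in(0,\alpha)$ modulo $\pi$. Treating the second in the same way gives
$$
\mathbb E\,d(A,B)^2=\frac{\|A\|^2(\alpha-\sin\alpha\cos\alpha)+\|B\|^2(\beta-\sin\beta\cos\beta)}\pi.\tag{E.1}
$$

If $\alpha\ge\pi/2$, this is at least $\|A\|^2/2\ge v^*/2>(1-2/\pi)v^*$. The case $\beta\ge\pi/2$ is the same.

Otherwise $v^*$ is the squared altitude from $0$, so $v^*=\|A\|^2\sin^2\alpha=\|B\|^2\sin^2\beta$. Then
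$$
\frac{\mathbb E\,d(A,B)^2}{v^*}=g(\alpha)+g(\beta),\qquad
g(x)=\frac{x-\sin x\cos x}{\pi\sin^2x}=-\frac1\pi(x\cot x)'.
$$
The expansion $x\cot x=1-2\sum_{j\ge1}\zeta(2j)(x/\pi)^{2j}$ shows that $g$ is convex and strictly increasing on $(0,\pi)$. Thus
$$
g(\alpha)+g(\beta)\ge2g\Big(\frac{\alpha+\beta}2\Big)>2g(\pi/4)=1-\frac2\pi.
$$

### The Extremal Example

Let $G$ be uniform on $[-2,-1]\cup[1,2]$. For small $\epsilon>0$, put $M=\sqrt3\,\epsilon^{-3/2}$ and
$$
F_\epsilon=(1-2\epsilon)G+\epsilon U(-1,1)+\epsilon U(-M,M)\in\mathcal S.
$$
For fixed $\epsilon$, the midrange is $O_p(1/n)$. Lemma 3 therefore gives $\Gamma_n(F_\epsilon)\to v^*/\mathbb E\,d(A,B)^2$.

As $\epsilon\to0$, we have $2f(0)\sim\epsilon$, $\sigma^2\sim\epsilon^{-2}$ and $\mathbb E|X_1|=O(\epsilon^{-1/2})$. The covariance matrix of $\epsilon(A,B)$ thus tends to the identity. Hence $\alpha,\beta\to\pi/4$, and the ratio tends to $\pi/(\pi-2)$. $\square$

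## Appendix F. Proof of Theorem 5: No Gain in the Exponent

### The Optimal Fixed Parameter

Let $\xi=(2\cdot\mathbf 1\{X>t\}-1,\;X-t)$, and let $\bar\xi$ be its sample average. For $u\in[0,\infty)^2$, put
$$
\varphi(u)=\mathbb Ee^{u\cdot\xi},\qquad\varphi_R(u)=\mathbb E[e^{u\cdot\xi};|X|\le R].
$$
Choose $R_0$ with $P(t<X\le R_0)>0$. Then $\varphi_{R_0}(u)\to\infty$ as $|u|\to\infty$ in the quadrant. So for $R\ge R_0$, the function $\varphi_R$ has a minimiser $u_R$, with value $\rho_R\le\rho\le1$, and these minimisers are bounded.

Let $u=(a,b)$ be a limit point of $u_R$ as $R\to\infty$. Monotonicity in $R$ gives $\varphi_{R'}(u)\le\lim_R\rho_R$ for every $R'$. Letting $R'\to\infty$ shows that $\varphi(u)=\rho=\lim_R\rho_R$.

If $u=0$, then $\rho=1$ and any $h_t$ will do. Otherwise take $h_t=b/a\in[0,\infty]$. Lemma 1(c) and Markov's inequality give
$$
P(T_{h_t}>t)=P(u\cdot\bar\xi>0)\le\rho^n.
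$$

### The Bound for All Selectors

On the event $E=\{\bar\xi_1>0,\ \bar\xi_2>0\}$, both endpoints of the path exceed $t$, and hence so does $T_{\hat h}$.

Let $P_R$ be the law under which the errors are i.i.d. with density $e^{u_R\cdot\xi}\mathbf 1\{|X|\le R\}/\rho_R$ relative to $F$. The first-order conditions at $u_R$ say that $\mu=\mathbb E_R\xi$ has nonnegative coordinates and that $u_R\cdot\mu=0$.

Neither coordinate of $\xi$ vanishes almost surely under $P_R$. The law of large numbers or the central limit theorem therefore gives $\liminf_nP_R(\bar\xi_i>0)\ge1/2$ for $i=1,2$. Both events are increasing, so $\liminf_nP_R(E)\ge1/4$ by Harris's inequality.

For every $\eta>0$, a change of measure and the law of large numbers now give
$$
P(E)\ge\rho_R^ne^{-n\eta}P_R\big(E\cap\{u_R\cdot\bar\xi\le\eta\}\big)\ge\rho_R^ne^{-n\eta}\big(\tfrac14-o(1)\big).
$$
Take $n$-th roots, and let $n\to\infty$, then $\eta\to0$, then $R\to\infty$. $\square$
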